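# Beating 1 − 1/e for Maximum Coverage in Random-Arrival Streams Takes Near-Linear Space, Even for Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

In *maximum coverage*, we seek $k$ sets, out of $m$ given subsets of $\{1,\ldots,n\}$, that together contain as many elements as possible. When the sets arrive in random order, Warneke, Choudhury and Wirth (ESA 2023) showed how to approach the factor $1-1/e$, for large $k$, in $\tilde O(k^2)$ space. The known space lower bounds for exceeding this factor decay polynomially in $k$, and are trivial once $k\ge m^{2/3}$.

We remove this decay. Fix $\varepsilon\in(0,1/3]$, let $C=C(\varepsilon)$ be a large constant, and consider algorithms that achieve a factor of $1-1/e+\varepsilon$ in $p$ passes over one uniformly random ordering of the input.

- In the set-streaming model, $\Omega(m/p)$ bits are necessary whenever $C\le k\le m/C$, even if every set has $O(\log(m/k))$ elements.
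- In the edge-streaming model, $\Omega\big(m/(p\log^8(m/k))\big)$ bits are necessary whenever $C\log^8(m/k)\le k\le m/C$.

Both bounds hold even if the algorithm only estimates the optimal coverage and has unlimited running time. For constant $p$, they match known algorithms up to polylogarithmic factors.

**Keywords and phrases** Maximum Coverage, Random Arrival, Space Lower Bounds, Information Complexity, Bounded Independence

## 1 Introduction

An instance of maximum coverage consists of a budget $k$ and an indexed collection of at most $m$ subsets of $[n]=\{1,\ldots,n\}$. The *coverage* of a subcollection is the size of its union, and OPT is the largest coverage of any $k$ sets. The greedy algorithm covers $(1-1/e)\,\mathrm{OPT}$ elements, and any better constant is NP-hard to guarantee [10].

A streaming algorithm is limited in memory rather than time. It receives whole sets in the *set-streaming* model, and individual set-element pairs in the *edge-streaming* model. Under *random arrival*, the instance is arbitrary but its items are permuted uniformly at random. A multi-pass algorithm sees the same permutation in each pass.

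Warneke, Choudhury and Wirth [17] gave a random-arrival set-streaming algorithm, GS-SMC$^+$, with expected approximation factor $1-1/e-\varepsilon-o(1)$ and space $\tilde O(k^2\varepsilon^{-3})$. The $o(1)$ term vanishes as $k$ grows. Their evidence that the factor is near-optimal for large $k$ is an $\Omega(mk^{-3})$ lower bound [16]. However, this bound drops below the space used by GS-SMC$^+$ at $k=m^{1/5}$, and says nothing from $k=m^{1/3}$ onwards.

In this paper, we ask whether a large budget makes it possible to beat $1-1/e$ in space far below $m$. We show that it does not, in either streaming model, for budgets up to a small constant fraction of $m$.

### 1.1 Related work

Table 1 lists the most relevant bounds.

**Set-streaming.** McGregor and Vu [16] gave a single-pass $(1-\varepsilon)$-approximation using $\tilde O(m\varepsilon^{-3})$ space and exponential time. For beating $1-1/e$, they proved lower bounds of $\Omega(mk^{-2})$ under arbitrary arrival and $\Omega(mk^{-3})$ under random arrival. Chakrabarti et al. [8] reduced the space in [17] to $\tilde O_\varepsilon(k)$.

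Liu et al. [15] studied random arrival in a restricted model, where the algorithm keeps a buffer of items and queries a value oracle on them. They showed that finding a solution beyond $1-1/e$ needs a buffer of size $\Omega(m)$ for general monotone submodular functions. For coverage functions they obtained $\Omega(mk^{-2})$, or $\Omega(mk^{-3/2})$ with an exponentially large universe.

At other approximation factors, Feldman et al. [11] proved a single-pass $\Omega(mk^{-3})$ bound for beating $1/2$ under arbitrary arrival. Assadi [1] proved an $\tilde\Omega(m\varepsilon^{-2}/p)$ random-arrival bound for factor $1-\varepsilon$ and $k=2$.

**Edge-streaming.** The sketch of Bateni et al. [3] uses $\tilde O_\varepsilon(m)$ space and, given unlimited time, yields a factor of $1-\varepsilon$ (see [16]). Indyk and Vakilian [14] proved an $\Omega(\alpha^2m)$ bound for factor $\alpha$ under arbitrary arrival. Warneke et al. [17] proved $\Omega(m^{1-\delta})$ under random arrival, for fixed $\alpha,\delta>0$. Both proofs hide a single large set and take $k=1$.

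**Constraint satisfaction.** Fei et al. [9, Theorem 1.11] proved an $\Omega(N/p)$ streaming bound for constraint satisfaction problems on $N$ variables whose predicates support pairwise independence. Our planted distribution is of the same kind as theirs. It has only $k$ variables, so a bound of that form would give $\Omega(k/p)$. To reach $\Omega(m/p)$, we prove a bound on information rather than communication, and sum it over $\Theta(m/k)$ instances sharing one universe.

**Table 1** Space bounds for fixed $\varepsilon,\alpha,\delta>0$. Lower bounds at factor $1-1/e+\varepsilon$ assume that $k$ exceeds a constant. The new bounds also assume $k\le m/C$.

| Stream | Arrival | Approximation | Space | Restriction | Ref. |
|---|---|---|---|---|---|
| Set | Random | $1-1/e-\varepsilon-o(1)$ | $\tilde O(k^2)$ | | [17] |
| | Random | $1-1/e-\varepsilon$ | $\tilde O(k)$ | | [8] |
| | Arbitrary | $1-\varepsilon$ | $\tilde O(m)$ | | [16] |
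| | Arbitrary | $1-1/e+\varepsilon$ | $\Omega(mk^{-2})$ | | [16] |
| | Random | $1-1/e+\varepsilon$ | $\Omega(mk^{-3})$ | | [16] |
| | Random | $1-1/e+\varepsilon$ | $\Omega(mk^{-3/2})$ | oracle model | [15] |
| | Random | $1-1/e+\varepsilon$ | $\Omega(m/p)$ | | **Here** |
| Edge | Arbitrary | $1-\varepsilon$ | $\tilde O(m)$ | | [3] |
| | Random | $\alpha$ | $\Omega(m^{1-\delta})$ | $k=1$ | [17] |
| | Random | $1-1/e+\varepsilon$ | $\tilde\Omega(m/p)$ | $k\ge C\log^8(m/k)$ | **Here** |

### 1.2 Our contributions

We say that an algorithm *$\alpha$-approximates* maximum coverage if it meets either of the following specifications.

1. It returns a number that lies in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$.
2. It returns the IDs of $k$ sets whose coverage is at least $\alpha\,\mathrm{OPT}$, either with probability at least $2/3$ or in expectation.

Probabilities are over the ordering and the algorithm's coins. We charge only for the bits retained between stream items, so computation and randomness are free. Logarithms are natural, and implicit constants may depend on $\varepsilon$.

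**Set-streaming.** Our main bound has no dependence on $k$.

▶ **Theorem 1.** *For every $\varepsilon\in(0,1/3]$ there is a constant $C$ with the following property. If $C\le k\le m/C$, then every $p$-pass algorithm that $(1-1/e+\varepsilon)$-approximates maximum coverage in the random-arrival set-streaming model uses $\Omega(m/p)$ bits. This holds even when $n=O(k\log(m/k))$ and every set has size $O(\log(m/k))$.*

Together with [8] and [16], this shows that the single-pass space complexity jumps from $\tilde O(k)$ to $\tilde\Theta(m)$ at the factor $1-1/e$, throughout the stated range. Thus the factor of GS-SMC$^+$ cannot be raised to $1-1/e+\varepsilon$ without spending essentially the space that suffices for $1-\varepsilon$. Theorem 1 also improves the arbitrary-arrival bound of [16] by a factor of $k^2$.

Some restriction is needed at each end of the range. The case $k=1$ is solved by tracking the largest set, and $k$ random sets give a factor of $k/m$ in expectation.

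**Edge-streaming.** A random ordering of the edges scatters each set across the stream, so Theorem 1 does not apply. A second construction gives nearly the same bound.

▶ **Theorem 2.** *For every $\varepsilon\in(0,1/3]$ there is a constant $C$ with the following property. If $C\log^8(m/k)\le k\le m/C$, then every $p$-pass algorithm that $(1-1/e+\varepsilon)$-approximates maximum coverage in the random-arrival edge-streaming model uses $\Omega\big(m/(p\log^8(m/k))\big)$ bits.*

The bound of [17] covers every constant factor at $k=1$. Theorem 2 covers large $k$, but makes no claim about factors below $1-1/e$.

**Approach.** Placing many small hard instances on disjoint universes is not enough, since an estimator can sample a few of them. Instead, we build a collection of $O(k)$ sets whose hardness is global: any small part of its description looks uniformly random. We then overlay $\Theta(m/k)$ such collections, in a way that prevents sets from different collections from combining into a good cover.

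## 2 Hiding a Planted Array

In this section, we prove a lower bound for a problem about arrays over a finite field. Sections 3 and 4 reduce this problem to maximum coverage.

### 2.1 Preliminaries: The planted distribution

Fix an integer $D\ge3$, a prime $q\ge D$, and a noise rate $\eta\in(0,1)$. Let $k\ge 2D$ and $\Delta\ge1$ be integers. An *array* is an element of $\mathbb F_q^\Gamma$, where $\Gamma=[\Delta k]\times[D]$ is a grid of *cells* with $\Delta k$ rows. We write $\mathcal U$ for the uniform distribution on arrays.

A *layout* assigns a vertex $v(i,j)\in[k]$ to each cell, with distinct vertices within each row. In a *random layout*, the rows are chosen independently and uniformly.

The number of *repeats* in a list is its length minus its number of distinct entries. Set
$$h=\lfloor c_Dk/\Delta^2\rfloor,$$
where $c_D>0$ is a sufficiently small constant depending only on $D$. We always take $k$ large enough that $h\ge1$. A layout is *expanding* if, for every nonempty set $W$ of at most $4h$ rows, the vertices of these rows have fewer than $3|W|/2$ repeats.

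▶ **Lemma 3.** *A random layout is expanding with probability at least $0.98$.*

**Proof.** Fix $w\le4h$ rows and expose their vertices in turn. Each is a repeat with conditional probability at most $Dw/(k-D)\le 2Dw/k\le1$. Take a union bound over the rows and the positions of the repeats. The probability of a violation of size $w$ is at most
$$\left(\frac{e\Delta k}{w}\right)^w2^{Dw}\left(\frac{2Dw}{k}\right)^{3w/2}=\left(e\,2^D(2D)^{3/2}\Delta\sqrt{w/k}\right)^w.$$
Since $\Delta\sqrt{w/k}\le2\sqrt{c_D}$, this is at most $100^{-w}$ for small $c_D$. Summing over $w\ge1$ proves the lemma. ◀

Given a layout, the *planted distribution* $\mathcal Y$ is generated in two steps.

1. Choose $x\in\mathbb F_q^k$, and $\lambda_i,\mu_i\in\mathbb F_q$ for each row $i$, independently and uniformly. Set $X_{ij}=x_{v(i,j)}+\lambda_i+\mu_ij$.
2. Independently with probability $\eta$, *resample* each cell of $X$, that is, replace it with a fresh uniform value. Call the result $Y$.

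The next lemma uses a standard peeling argument (cf. [4, 5]).

▶ **Lemma 4.** *If the layout is expanding, any $4h$ cells of $X$ are independent and uniform.*

**Proof.** We show by induction that any set $W$ of at most $4h$ rows is jointly uniform. Call a cell of $W$ *shared* if its vertex occurs elsewhere in $W$. A vertex occurring $t\ge2$ times accounts for $t-1$ repeats and $t\le2(t-1)$ shared cells. Hence fewer than $3|W|$ cells are shared, and some row $i\in W$ has at most two shared cells.

Choose $D-2$ unshared cells of row $i$. Condition on everything except $\lambda_i$, $\mu_i$ and the values of $x$ at the vertices of these cells. This fixes the other rows of $W$. The $D$ remaining variables map bijectively to row $i$, because the column indices are distinct modulo $q$. So row $i$ is uniform and independent of the other rows of $W$. ◀

For the rest of this section, the layout is fixed and expanding.

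### 2.2 One array

Partition $\Gamma$ into blocks $\Gamma_1,\ldots,\Gamma_T$, and call the partition *balanced* if every block has at most $h$ cells. We first show that a product of functions of the blocks cannot detect the planting. Results of this type are due to Haramaty et al. [13], and our proof uses the decomposition of Forbes and Kelley [12].

▶ **Lemma 5.** *Let the partition be balanced, and let $f_t$ be a $[0,1]$-valued function of the cells in $\Gamma_t$. Then*
$$\Big|\mathbb E_{\mathcal Y}\prod_tf_t-\mathbb E_{\mathcal U}\prod_tf_t\Big|\le Te^{-\eta h}.$$

**Proof.** Expand $\prod_tf_t$ in the additive characters $\chi_a$, for $a\in\mathbb F_q^\Gamma$. The *weight* of $a$ is its number of nonzero entries. Let $R_0$ be the sum of the terms of weight less than $h$. Group each other term by the first $t$ for which it has weight at least $h$ on $\Gamma_1\cup\cdots\cup\Gamma_t$. The Fourier coefficients factorise over the blocks, so
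$$\prod_tf_t=R_0+\sum_{t=1}^TR_t\,f_{t+1}\cdots f_T.$$
Here $R_t$ is a sum of some of the terms in the expansion of $f_1\cdots f_t$, all with weight in $[h,2h)$.

If $a$ has weight $w$, then $\mathbb E[\chi_a(Y)\mid X]=(1-\eta)^w\chi_a(X)$. Lemma 4 therefore gives $\mathbb E_{\mathcal Y}R_0=\mathbb E_{\mathcal U}\prod_tf_t$.

For $t\ge1$, let $\bar R_t(X)=\mathbb E[R_t(Y)\mid X]$. The blocks of $Y$ are independent given $X$, so
$$\big|\mathbb E_{\mathcal Y}[R_tf_{t+1}\cdots f_T]\big|\le\mathbb E|\bar R_t(X)|\le\big(\mathbb E|\bar R_t(X)|^2\big)^{1/2}.$$
All characters in $|\bar R_t|^2$ have weight less than $4h$. By Lemma 4, we may compute the last expectation as if $X$ were uniform. Parseval's identity bounds it by $(1-\eta)^{2h}\,\mathbb E_{\mathcal U}(f_1\cdots f_t)^2\le e^{-2\eta h}$. Summing over $t$ completes the proof. ◀

Now give block $\Gamma_t$ to player $t$, and let the players communicate on a blackboard using private coins. We turn Lemma 5 into an information bound, in the spirit of Braverman and Weinstein [6]. Information is measured in nats.

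▶ **Lemma 6.** *Let $\Pi$ be the transcript of a protocol on a balanced partition, and let $J=I(\Pi;Z)$ when the input is $Z\sim\mathcal U$. The total variation distance between the transcript distributions under $\mathcal U$ and $\mathcal Y$ is at most*
$$\frac{2T(J+T)}{\eta h}+Te^{-\eta h/2}.$$

**Proof.** Let $u(\pi)$ and $y(\pi)$ be the probabilities of a transcript $\pi$ under $\mathcal U$ and $\mathcal Y$. If $u(\pi)>0$, the rectangle property of protocols gives
$$\mathbb P[\Pi=\pi\mid Z=z]=u(\pi)\prod_tg_{\pi,t}(z),$$
where $g_{\pi,t}\ge0$ depends only on $\Gamma_t$ and has mean $1$ under $\mathcal U$. Put $J_{\pi,t}=\mathbb E_{\mathcal U}[g_{\pi,t}\log g_{\pi,t}]\ge0$. Then $J=\sum_\pi u(\pi)\sum_tJ_{\pi,t}$.

Let $L=\eta h/(2T)$, and obtain $\tilde g_{\pi,t}$ from $g_{\pi,t}$ by replacing values above $e^L$ with zero. Since $g\log g\ge-1$ for all $g\ge0$, we have $\mathbb E_{\mathcal U}\tilde g_{\pi,t}\ge1-(J_{\pi,t}+1)/L$. Applying Lemma 5 to the functions $e^{-L}\tilde g_{\pi,t}$ gives
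$$\frac{y(\pi)}{u(\pi)}\ge\mathbb E_{\mathcal Y}\prod_t\tilde g_{\pi,t}\ge\prod_t\mathbb E_{\mathcal U}\tilde g_{\pi,t}-Te^{TL-\eta h}\ge1-\sum_t\frac{J_{\pi,t}+1}{L}-Te^{-\eta h/2}.$$
The total variation distance is $\sum_\pi\max\{0,u(\pi)-y(\pi)\}$, and the bound follows. ◀

### 2.3 Many arrays

We next hide one planted array among $B$ arrays. We cannot always take the others to be uniform: if $B$ is exponentially large in $k$, some uniform array will contain a good solution by chance. We therefore allow a rare event to be excluded.

Let $G$ be a set of arrays with $\mathcal U(G)\ge1-2^{-h}$, and let $1\le r\le|\Gamma|$ be an integer. To sample from the *null distribution* $\mathcal N$, choose a uniform member of $G$ and resample a uniformly random set of $r$ cells. Resampling preserves $\mathcal U$, so $\mathcal N$ is within total variation distance $2^{-h}$ of $\mathcal U$.

In the NO case, arrays $Z^1,\ldots,Z^B$ are drawn independently from $\mathcal N$. In the YES case, one of them, chosen uniformly, is drawn from $\mathcal Y$ instead. The arrays are presented as *tokens* in uniformly random order. Either each token is a row or each token is a cell, and a token includes its array index and position.

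The *cost* of a streaming algorithm is the sum, over its passes, of the space used in that pass. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases.

▶ **Theorem 7.** *For all $D,q,\eta$ as above and all $\delta>0$, there is a constant $c>0$ such that, if $k\ge\Delta^8/c$, every algorithm of cost*
$$\sigma\le c\cdot\frac r{|\Gamma|}\cdot\frac{Bk}{\Delta^8}$$
*has advantage at most $\delta$.*

The proof combines random partitioning [7] with the conditional-information direct sum of Bar-Yossef et al. [2].

**Proof.** Let $T=\lceil2|\Gamma|/h\rceil$. Assign each token to an independent uniform player in $[T]$, and order each player's tokens randomly. The concatenation is a uniformly random ordering, independent of the array values. Each player expects at most $h/2$ cells of a given array, and a token has at most $D$ cells. By Chernoff and union bounds, the partition of a given array is unbalanced with probability at most $Te^{-h/(6D)}$.

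Fix the assignment, the ordering and the algorithm's coins. The players simulate the algorithm, writing its state on the blackboard after each of their turns. The transcript $\Pi$ has at most $T\sigma$ bits and determines the output.

In the NO case, let $A^b$ record which cells of $Z^b$ were resampled, together with the values of all its other cells. Given $A=(A^1,\ldots,A^B)$, all cells are independent. Hence
$$\sum_{b=1}^BI(\Pi;Z^b\mid A)\le I(\Pi;Z^1,\ldots,Z^B\mid A)\le T\sigma.\tag{1}$$

Fix $b$ and a value $\beta$ of $(A^{b'})_{b'\ne b}$. The players can fill in the unspecified cells of the other arrays with private coins. This defines a protocol $\Pi_\beta$ whose only input is an array $Z$, placed in position $b$. Let $J_\beta=I(\Pi_\beta;Z)$ for $Z\sim\mathcal U$.

For a set $F$ of $r$ cells and values $y$ on $\Gamma\setminus F$, let $\Phi_\beta(F,y)$ be the value of $I(\Pi_\beta;Z)$ when $Z$ is uniform on $F$ and equals $y$ elsewhere. Then $0\le\Phi_\beta\le r\log q$, and $I(\Pi;Z^b\mid A)=\mathbb E_{\beta,A^b}\Phi_\beta(A^b)$.

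Order the cells arbitrarily. If $y$ is uniform, so that $Z\sim\mathcal U$, then
$$\mathbb E_y\Phi_\beta(F,y)=I(\Pi_\beta;Z_F\mid Z_{\Gamma\setminus F})\ge\sum_{\tau\in F}I(\Pi_\beta;Z_\tau\mid Z_{<\tau}).$$
This uses the chain rule and the fact that, for independent cells, conditioning on more of the other cells cannot reduce the information about $Z_\tau$. Averaged over uniform $F$, the right side equals $(r/|\Gamma|)J_\beta$. The distribution of $A^b$ is within distance $2^{-h}$ of a uniform pair $(F,y)$, so
$$\mathbb E_\beta J_\beta\le\frac{|\Gamma|}r\,I(\Pi;Z^b\mid A)+2^{-h}|\Gamma|\log q.\tag{2}$$

Now change the distribution of $Z^b$ from $\mathcal N$ to $\mathcal U$, and then to $\mathcal Y$. The first change moves the acceptance probability by at most $2^{-h}$. If array $b$ has a balanced partition, Lemma 6 bounds the second change for each $\beta$. Average over $\beta$, $b$ and the choices fixed earlier. By (1) and (2), the advantage is at most
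$$Te^{-h/(6D)}+2^{-h}+Te^{-\eta h/2}+\frac{2T}{\eta h}\,2^{-h}|\Gamma|\log q+\frac{2T^2}{\eta h}\left(\frac{|\Gamma|\sigma}{rB}+1\right).$$

For small $c$, we have $h=\Theta(k/\Delta^2)=\Omega(k^{3/4})$ and $T=O(\Delta^3)$, with constants depending only on $D$. Both $T$ and $|\Gamma|$ are $O(k^2)$, and $k\ge1/c$. The first four terms therefore tend to zero with $c$. Since $T^2/h=O(\Delta^8/k)$, the last term is $O(c/\eta)$. Taking $c$ small enough proves the theorem. ◀

Both reductions use Theorem 7 in the following form.

▶ **Corollary 8.** *Let $\varepsilon\in(0,1/3]$ and $\delta=\varepsilon/10$, and assume $k\ge\Delta^8/c$. Suppose a fixed rule turns each token into one stream item, producing an instance with at most $m$ sets over $[n]$. Suppose also that, with probability at least $1-\delta$ in each case,*
$$\mathrm{OPT}\le(1-1/e+2\delta)n\ \text{ in the NO case},\qquad\mathrm{OPT}\ge(1-2\delta)n\ \text{ in the YES case}.$$
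*Then every $p$-pass, $s$-bit random-arrival algorithm that $(1-1/e+\varepsilon)$-approximates these instances satisfies*
$$ps+n+O(k\log(em/k))>c\cdot\frac r{|\Gamma|}\cdot\frac{Bk}{\Delta^8}.$$

**Proof.** We construct a test whose cost is at most the left side and whose advantage exceeds $\delta$.

If the algorithm returns a number, accept when it exceeds $(1-1/e+2\delta)n$. This threshold is less than $(1-1/e+10\delta)(1-2\delta)n$, so the advantage is at least $1/3-2\delta>\delta$.

If the algorithm returns $k$ sets, store their IDs as a subset of $[m]$ in $O(k\log(em/k))$ bits. Compute their coverage in one more pass, using $n$ further bits. A guarantee that holds with probability $2/3$ now reduces to the previous case. For a guarantee in expectation, accept with probability equal to the fraction of $[n]$ covered. The acceptance probability is at most $1-1/e+3\delta$ in the NO case. In the YES case it is at least $(1-3\delta)(1-1/e+10\delta)\ge1-1/e+7\delta$. ◀

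## 3 Hardness Result for Set-Streaming

In this section, we prove Theorem 1 by turning each row into a set. The sets are built from the partition systems of Feige [10], with separate coordinates for each array.

Let $\delta=\varepsilon/10$, and choose the constants
$$D=\lceil5/\delta\rceil,\qquad\eta=1/2,\qquad K=\lceil3(4/\delta)^D\log(1/\delta)\rceil.$$
Fix a prime $q\ge4eK2^D(2D)^3$, and set $\Delta=Kq^2$, $B=\lfloor m/(\Delta k)\rfloor$ and $r=h$. Taking $C$ large ensures that $B\ge1$ and that $k$ exceeds any required constant.

**Choosing the layout.** Start with a random layout, and give each cell an independent uniform *role* $\rho(i,j)\in[D]$. The *slot* of a cell is the pair $(v(i,j),\rho(i,j))$, so there are $kD$ possible slots.

In an array $z$, the *label* of a cell is the pair $(v(i,j),z_{ij})$. Let $G$ consist of the arrays in which, for every set $W$ of rows with $4h<|W|\le k$, the labels of $W$ have fewer than $3|W|$ repeats.

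▷ **Claim 9.** With probability at least $0.99$ over the layout, $\mathcal U(G)\ge1-2^{-h}$.

*Proof.* Take a random layout and a uniform array, and expose the labels of $w\le k$ fixed rows. Each is a repeat with conditional probability at most $2Dw/(kq)$. The probability of a violation of size $w$ is therefore at most
$$\left(\frac{e\Delta k}w\right)^w2^{Dw}\left(\frac{2Dw}{kq}\right)^{3w}=\left(\frac{eK2^D(2D)^3}{q}\cdot\frac{w^2}{k^2}\right)^w\le4^{-w}.$$
Summing over $w>4h$ gives $\mathbb E[1-\mathcal U(G)]\le2^{-8h}$. By Markov's inequality, the claimed bound fails with probability at most $2^{-7h}<0.01$. ◁

Call row $i$ of a planted array *faithful* if $\lambda_i=\mu_i=0$ and none of its cells was resampled. In such a row, $Y_{ij}=x_{v(i,j)}$ for all $j$. Rows are faithful with probability $q^{-2}2^{-D}$, independently of one another and of the slots.

▷ **Claim 10.** With probability at least $1-\delta^2$ over the layout, the roles and the planted array, some collection of at most $k$ faithful rows uses at least $(1-\delta)kD$ distinct slots.

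*Proof.* Split the rows into $k$ batches of size $\Delta$, and expose the batches in order. Initially all slots are free. From each batch, select one faithful row whose slots are all free, if there is one, and mark its slots as used. A batch *fails* if it has no such row although at least $\delta kD$ slots are free.

Suppose at least $\delta kD$ slots are free. The earlier vertices in a fresh row rule out at most $D^2$ slots. So each successive slot of that row is free with conditional probability at least $\delta-D/k\ge\delta/2$. A batch therefore fails with probability at most
$$\exp\big(-\Delta q^{-2}(\delta/4)^D\big)\le\delta^3.$$
By Markov's inequality, at most $\delta k$ batches fail, with probability at least $1-\delta^2$. In that event, either fewer than $\delta kD$ slots remain free, or we have selected at least $(1-\delta)k$ rows with disjoint slots. Both outcomes give the claim. ◁

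Apply Markov's inequality to Claim 10. For all but a $\delta$ fraction of layouts and roles, its conclusion holds with probability at least $1-\delta$ over the planted array. Since $0.02+0.01+\delta<1$, we can fix such a layout and roles for which the layout is also expanding and $\mathcal U(G)\ge1-2^{-h}$.

**Constructing the stream.** Let $\ell=\lceil D\delta^{-2}\log(eBq)\rceil$. The universe is $[k]\times[\ell]$, so $n=k\ell$. Give each element $(v,u)$ an independent, uniformly random function $\omega_{v,u}:[B]\times\mathbb F_q\to[D]$. For $v\in[k]$, $\rho\in[D]$, $b\in[B]$ and $a\in\mathbb F_q$, define the *piece*
$$P(v,\rho,b,a)=\{(v,u):u\in[\ell],\ \omega_{v,u}(b,a)=\rho\}.$$
The *ideal coverage* of a collection of pieces is the expected fraction of the universe that they cover. A single piece has ideal coverage $1/(kD)$.

There are $kDBq$ pieces, and so at most $(eBq)^{kD}$ collections of at most $kD$ pieces. By Hoeffding's inequality, the fraction covered by a given collection differs from its ideal coverage by more than $\delta$ with probability at most $2e^{-2\delta^2n}\le2(eBq)^{-2kD}$. We may therefore fix the functions $\omega_{v,u}$ so that all these differences are at most $\delta$.

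Row $i$ of array $b$ becomes the set
$$S_{b,i}=\bigcup_{j=1}^DP\big(v(i,j),\rho(i,j),b,Z^b_{ij}\big).$$
There are $B\Delta k\le m$ sets, each of size at most $D\ell=O(\log(m/k))$. Each is determined by a single row token.

**Bounding the optimal coverage.** We verify the two conditions of Corollary 8.

▷ **Claim 11.** In the YES case, $\mathrm{OPT}\ge(1-2\delta)n$ with probability at least $1-\delta$.

*Proof.* Let $b$ be the planted array, and take the rows given by Claim 10. Each slot $(v,\rho)$ that they use contributes the piece $P(v,\rho,b,x_v)$. Pieces of this form with distinct slots are always disjoint. Their ideal coverage is thus at least $1-\delta$, and their actual coverage is at least $(1-2\delta)n$. ◁

▷ **Claim 12.** In the NO case, we always have $\mathrm{OPT}\le(1-1/e+2\delta)n$.

*Proof.* First, in any array drawn from $\mathcal N$, the labels of any set $W$ of at most $k$ rows have at most $4|W|$ repeats. For $|W|\le4h$, this follows from expansion, since equal labels have equal vertices. For larger $W$, there were fewer than $3|W|$ repeats before resampling, and changing $h$ cells adds at most $h<|W|$ more.

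Now take any $k$ sets and list their $kD$ pieces. Retain one piece for each triple $(v,b,a)$ that occurs. Applying the preceding observation within each array shows that we discard at most $4k$ pieces. These have ideal coverage at most $4/D$.

Let $t_v$ be the number of retained pieces at vertex $v$, so $\sum_vt_v\le kD$. These pieces refer to distinct arguments of $\omega_{v,u}$, so under a random function they cover $(v,u)$ independently. By concavity, the ideal coverage of the retained pieces is
$$\frac1k\sum_{v=1}^k\Big(1-(1-1/D)^{t_v}\Big)\le1-(1-1/D)^D\le1-\frac1e+\frac1D.$$
The total ideal coverage is at most $1-1/e+5/D\le1-1/e+\delta$. The actual fraction covered exceeds this by at most $\delta$. ◁

We now apply Corollary 8. Here $\Delta$ is constant, $r/|\Gamma|=\Omega(1)$ and $Bk\ge m/(2\Delta)$. Hence
$$ps+O(k\log(m/k))\ge c_1m,$$
where $c_1>0$ and the implicit constant depend only on $\varepsilon$. For $C$ large enough, $k\le m/C$ makes the second term at most $c_1m/2$. Thus $s=\Omega(m/p)$, which proves Theorem 1. ◀

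## 4 Hardness Result for Edge-Streaming

In this section, we prove Theorem 2. The previous construction encodes each cell in many edges, whereas we now need one edge per token. We therefore let rows play the part of elements.

Let $\delta=\varepsilon/10$, fix a prime $q\ge2/\delta$, and set
$$D=q,\qquad\eta=\delta,\qquad B=\lfloor m/(qk)\rfloor,\qquad\Delta=\lceil\delta^{-2}\log(eBq)\rceil.$$
Let $G$ contain all arrays and let $r=|\Gamma|$, so that $\mathcal N=\mathcal U$. We have $\Delta=O(\log(m/k))$. For large $C$, the hypotheses of Theorem 2 therefore give $B\ge1$, $k\ge\Delta^8/c$ and $k\ge2q^2/\delta$.

**Constructing the stream.** The universe is the set of row indices, so $n=\Delta k$. There is one set $S_{b,v,a}$ for each $b\in[B]$, $v\in[k]$ and $a\in\mathbb F_q$, making $Bkq\le m$ sets. Cell $(i,j)$ of array $b$ becomes the edge stating that
$$i\in S_{b,\,v(i,j),\,Z^b_{ij}}.$$
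The vertices within a row are distinct, so distinct tokens give distinct edges. A uniformly random ordering of the tokens is thus a uniformly random ordering of the edges.

**Bounding the optimal coverage.** Again there are two conditions to verify.

▷ **Claim 13.** For every layout, in the YES case, $\mathrm{OPT}\ge(1-2\delta)n$ with probability at least $1-\delta$.

*Proof.* Let $b$ be the planted array, and choose the $k$ sets $S_{b,v,x_v}$. Since $D=q$, whenever $\mu_i\ne0$ there is exactly one column $j$ with $\lambda_i+\mu_ij=0$. If that cell is not resampled, element $i$ is covered. These events are independent across rows, and each has probability at least $1-1/q-\eta\ge1-3\delta/2$. By Hoeffding's inequality, fewer than $(1-2\delta)n$ of them occur with probability at most $e^{-\delta^2n/2}$, which is at most $\delta$ for large $C$. ◁

▷ **Claim 14.** There is an expanding layout for which, in the NO case, $\mathrm{OPT}\le(1-1/e+2\delta)n$ with probability at least $1-\delta$.

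*Proof.* Take a random layout, and fix the IDs of $k$ sets. Let $t_{b,v}$ count those of the form $S_{b,v,a}$, and put $\varphi(v)=\max\{0,1-\sum_bt_{b,v}/q\}$. The average of $\varphi$ over $[k]$ is at least $1-1/q$. Given the layout, element $i$ is missed with probability
$$\prod_{j=1}^q\prod_{b=1}^B\Big(1-\frac{t_{b,v(i,j)}}q\Big)\ge\prod_{j=1}^q\varphi(v(i,j)).$$
If the vertices of row $i$ were independent and uniform, the right side would have mean at least $(1-1/q)^q\ge1/e-1/q$. Conditioning them to be distinct changes this mean by at most $q^2/k$. So element $i$ is covered with probability at most $1-1/e+\delta$.

Over the choice of both the layout and the arrays, different elements are covered independently. By Hoeffding's inequality, the coverage exceeds $(1-1/e+2\delta)n$ with probability at most $e^{-2\delta^2\Delta k}\le(eBq)^{-2k}$. There are at most $(eBq)^k$ choices of $k$ sets, so OPT exceeds this value with probability at most $(eBq)^{-k}\le\delta^2$.

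By Markov's inequality, all but a $\delta$ fraction of layouts have conditional failure probability at most $\delta$. By Lemma 3, one of these layouts is expanding. ◁

Fix this layout. Corollary 8 gives
$$ps+O(k\log(m/k))>\frac{cBk}{\Delta^8}\ge\frac{c_2m}{\log^8(m/k)},$$
where $c_2>0$ and the implicit constant depend only on $\varepsilon$. When $m/k\ge C$ and $C$ is large enough, the second term on the left is at most half of the right side. Thus $s=\Omega\big(m/(p\log^8(m/k))\big)$, which proves Theorem 2. ◀
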